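\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A refined inequality for independent random vectors under sublinear
expectations and the exact asymptotic constant in the i.i.d.\ case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. For independent $d$-dimensional random vectors in $L^2$
under a sublinear expectation, Li and Hu bounded by $\bar\sigma_n^2/n$ the mean
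square distance from the sample mean to the set $\Theta$ of possible means.
Under the same assumptions, we prove an inequality which contains theirs as a
limiting case. For bounded i.i.d.\ vectors satisfying a Bernstein-type
condition, it gives the rate $(\log n/n)^2$, and an example attains this rate
for each $d\geq2$. For every i.i.d.\ sequence in $L^2$, whatever the shape of
$\Theta$, we find the limit distribution of $\sqrt n$ times the distance, and
hence the exact asymptotic constant. This constant lies between $\sigma_*^2/2$
and $d(d+1)\sigma_*^2/2$, where $\sigma_*^2$ is the largest variance in a
normal direction at the boundary of $\Theta$. The lower bound is an equality if
$\Theta$ is a smooth convex body, and the factor in the upper bound is
asymptotically optimal as $d\to\infty$.

\section{Introduction}

Let $X_1,\ldots,X_n\in L^2(\Omega;\R^d)$ be independent under a regular
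sublinear expectation $\E=\sup_{P\in\mathcal P}E_P$. Write
$S_n=\sum_{i=1}^nX_i$, $\bar X_n=S_n/n$ and
\[
\Theta_i=\{E_P[X_i]:P\in\mathcal P\},\qquad
\Theta=\frac1n\sum_{i=1}^n\Theta_i,\qquad
\sigma_i^2=\inf_{\theta\in\Theta_i}\E[|X_i-\theta|^2],
\]
and let $\rho_\Theta$ be the Euclidean distance to $\Theta$. In the i.i.d.\
case, Fang, Peng, Shao and Song \cite{FP} showed that
$\E[\rho_\Theta^2(\bar X_n)]\leq C/n$ when $\Theta$ is a polytope. Hu, Li and Li
\cite{HLL} improved the constant for $d=1$. Li and Hu \cite{LH} then proved,
for all independent vectors in $L^2$, that
\begin{equation}\label{LH}
\E[\rho_\Theta^2(\bar X_n)]\leq\frac{\bar\sigma_n^2}{n},\qquad
\bar\sigma_n^2=\max_{i\leq n}\sigma_i^2 .
\end{equation}
More recently, Seyoum \cite{Se} obtained exponential tail bounds for
$\rho_\Theta(\bar X_n)$ for bounded vectors, and Gu and Zhang \cite{GZ} obtained
Rosenthal inequalities for sums of random vectors.

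The proofs in \cite{HLL,LH,Se} dominate $n\rho_\Theta(\bar X_n)$ by the norm of
the martingale $\sum_i(X_i-E_P[X_i|X_1,\ldots,X_{i-1}])$. This counts all
fluctuations, including those which do not take $\bar X_n$ out of $\Theta$. We
keep track of the direction of the fluctuations and of the position of the
conditional means in $\Theta$. Our first result, Theorem \ref{m1}, holds for
each $n$ under the assumptions of \cite{LH} and implies (\ref{LH}). For bounded
i.i.d.\ vectors satisfying the Bernstein-type condition (\ref{bern}) with
constant $L$, it yields
\[
\E[\rho_\Theta^2(\bar X_n)]\leq\Big(\frac{L^2d^2}{4}+o(1)\Big)
\frac{(\log n)^2}{n^2}.
\]
Here $d^2$ cannot be replaced by any number smaller than $(d-1)^2$.

We then turn to a general i.i.d.\ sequence in $L^2$, for which
$\bar\sigma_n^2=\bar\sigma^2$ does not depend on $n$. Theorem \ref{m2} gives
the limit distribution of $\sqrt n\rho_\Theta(\bar X_n)$. In particular,
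\begin{equation}\label{Lam}
\Lambda:=\lim_{n\to\infty}n\,\E[\rho_\Theta^2(\bar X_n)]
=\max E\big[|\Pi_{N(\eta)}\zeta|^2\big].
\end{equation}
Here $\Pi_{N(\eta)}$ is the projection on the normal cone of $\Theta$ at
$\eta$. The maximum is over It\^o processes on $[0,1]$ whose drift and
covariance rate stay in the convex hull of the possible mean-covariance pairs
of $X_1$, and $\eta$, $\zeta$ are the terminal values of the drift part and the
martingale part. From (\ref{Lam}) we deduce in Theorem \ref{m3} that
\[
\frac12\sigma_*^2\leq\Lambda\leq\frac{d(d+1)}2\sigma_*^2,
\]
where $\sigma_*^2\leq\bar\sigma^2$ is the normal variance defined in
(\ref{sstar}). Thus $1/n$ is the true order exactly when $\sigma_*>0$. We have
$\Lambda=\sigma_*^2/2$ for smooth convex bodies, whereas
$\Lambda/\sigma_*^2$ can exceed $(d-1)(d-2)/2$ for polytopes. Finally, Theorem
\ref{m4} characterizes the i.i.d.\ sequences for which (\ref{LH}) is
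asymptotically an equality. This never happens if $\Theta$ has an interior
point. We give no rate of convergence in (\ref{Lam}).

For a classical sample, limits given by a cone at the true mean go back to
Chernoff \cite{Ch}. In (\ref{Lam}) the point $\eta$ is random and depends on
the noise, and this cannot be avoided in general (Remark \ref{r2}). The pair
$(\eta,\zeta)$ is the control form of the $G$-distributed pair in Peng's
central limit theorem \cite{P2019}. That theorem does not give (\ref{Lam})
directly, because $N(\eta)$ is discontinuous in $\eta$. Central limit theorems
with mean uncertainty in \cite{FP,GL} concern one-dimensional sums with
adaptive centering. A related distinction between fast and slow rates appears
in the work of Perchet and Mannor \cite{PM} on Blackwell approachability. Our
proofs use the log-determinant argument of Lai and Wei \cite{LW} (see also
\cite{HAK}), the weak convergence method of \cite{DNS,GL}, and the
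determinant maximization of Kiefer and Wolfowitz \cite{KW}.

Section 2 collects the facts on sublinear expectations that we need. The four
theorems are stated and proved in Section 3.

\section{Preliminaries}

We use the setting of \cite{LH}; see \cite{P2019} for background. Let $\Omega$
be a complete separable metric space, and write $C_{b.Lip}$ for bounded
Lipschitz functions. Let $\E:C_{b.Lip}(\Omega)\to\R$ be a regular sublinear
expectation. That is, $\E$ is monotone, constant preserving, subadditive and
positively homogeneous, and $\E[Y_k]\downarrow0$ whenever $Y_k\downarrow0$.

\begin{theorem}[\cite{DHP11,HP09}]
For some convex and weakly compact set $\mathcal P$ of Borel probability
measures on $\Omega$, we have $\E[Y]=\sup_{P\in\mathcal P}E_P[Y]$ for all
$Y\in C_{b.Lip}(\Omega)$.
\end{theorem}

We extend $\E$ by this formula. The space $L^2(\Omega)$ is the completion of
$C_{b.Lip}(\Omega)$ for the norm $\E[|\cdot|^2]^{1/2}$. Each
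$X\in L^2(\Omega;\R^d)$ satisfies $\E[|X|^21_{\{|X|>b\}}]\to0$ as $b\to\infty$
(see \cite{DHP11}).

\begin{definition}
A finite or infinite sequence $\{X_i\}\subset L^2(\Omega;\R^d)$ is independent
if, for all $i\geq2$ and $\psi\in C_{b.Lip}(\R^{di})$,
\[
\E[\psi(X_1,\ldots,X_i)]=\E\big[\E[\psi(x,X_i)]_{x=(X_1,\ldots,X_{i-1})}\big].
\]
It is i.i.d.\ if, in addition, $\E[\psi(X_i)]=\E[\psi(X_1)]$ for all $i$ and
$\psi\in C_{b.Lip}(\R^d)$.
\end{definition}

Let $\M_i$ be the set of laws $\mu$ on $\R^d$ such that
$\int\psi\,d\mu\leq\E[\psi(X_i)]$ for all $\psi\in C_{b.Lip}(\R^d)$. It is
convex and weakly closed, and contains $P\circ X_i^{-1}$ for $P\in\mathcal P$.
By monotone convergence, the defining inequality holds for
$\psi(x)=((|x|-b)^+)^2$, so $|x|^2$ is uniformly integrable over $\M_i$. Hence
$\M_i$ is weakly compact, the mean $m_\mu$ and the covariance matrix
$\Sigma_\mu$ are continuous on $\M_i$, and
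$\E[\psi(X_i)]=\max_{\mu\in\M_i}\int\psi\,d\mu$ for continuous $\psi$ of at
most quadratic growth. In particular,
\[
\Theta_i=\{m_\mu:\mu\in\M_i\},\qquad
\tr\Sigma_\mu\leq\sigma_i^2\quad\text{for }\mu\in\M_i.
\]
The first identity holds since both sets are convex and compact with support
function $g_i(p)=\E[\langle p,X_i\rangle]$ (see Theorem 3.1 in \cite{LH}). Set
\[
c_i(p,\theta)=g_i(p)-\langle p,\theta\rangle\geq0
\quad\text{for }p\in\R^d,\ \theta\in\Theta_i.
\]
The dual formula for the distance to a convex set reads
\begin{equation}\label{dual}
n\rho_\Theta(x/n)=\max_{|p|\leq1}\Big\{\langle p,x\rangle-\sum_{i=1}^ng_i(p)\Big\}.
\end{equation}

The next proposition is known (see \cite{GL,HLL,LH}); we include its short
proof.

\begin{proposition}\label{p1}
Let $\{X_i\}_{i=1}^n\subset L^2(\Omega;\R^d)$ be independent, and let
$\F_i=\sigma(X_1,\ldots,X_i)$, with $\F_0$ trivial.
\begin{description}
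\item[(1)] Under each $P\in\mathcal P$, the conditional law $\mu_i$ of $X_i$
given $\F_{i-1}$ belongs to $\M_i$ a.s.
\item[(2)] Let $\xi_1,\ldots,\xi_n$ be random vectors on a probability space
such that the conditional law of each $\xi_i$ given its predecessors belongs to
$\M_i$ a.s. Then $E[\psi(\sum_i\xi_i)]\leq\E[\psi(S_n)]$ for
$\psi\in C_{b.Lip}(\R^d)$.
\end{description}
\end{proposition}

\begin{proof}
(1) For bounded Lipschitz $\psi$ and $f\geq0$, independence gives
\[
\E\big[f(X_1,\ldots,X_{i-1})(\psi(X_i)-\E[\psi(X_i)])\big]=0.
\]
Hence $\int\psi\,d\mu_i\leq\E[\psi(X_i)]$, $P$-a.s. Both sides are continuous
under bounded, locally uniform convergence of $\psi$. For each $k$, the
functions with supremum norm and Lipschitz constant at most $k$ form a
separable set for this convergence. So one null set serves for all $\psi$.

(2) The operator $T_i\psi(x)=\E[\psi(x+X_i)]$ increases neither the supremum
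norm nor the Lipschitz constant, and
$\E[\psi(x+S_n)]=T_1\cdots T_n\psi(x)$ by independence. Conditioning
successively gives $E[\psi(\sum_i\xi_i)]\leq T_1\cdots T_n\psi(0)$.
\end{proof}

In examples we start from a family $\M_0$ of laws over which $|x|^2$ is
uniformly integrable. The product construction on $(\R^d)^{\mathbb N}$ (see
\cite{P2019,GL}) gives an i.i.d.\ sequence in $L^2$ with
$\E[\psi(X_1)]=\sup_{\mu\in\M_0}\int\psi\,d\mu$, which we call the sequence
generated by $\M_0$. By the separation theorem, $\M_1$ is then the closed
convex hull of $\M_0$.

\section{Main results}

For $L\geq0$ and $b>0$, define
\begin{align*}
s_i^2(L)&=\max_{\mu\in\M_i}\max_{|p|\leq1}
\big\{\langle\Sigma_\mu p,p\rangle-2Lc_i(p,m_\mu)\big\},\\
\tau_i(b)&=\sup_{\mu\in\M_i}\int|x-m_\mu|^21_{\{|x-m_\mu|>b\}}\,\mu(dx).
\end{align*}
Then $0\leq s_i^2(L)\leq\sigma_i^2$, and $\tau_i(b)\to0$ as $b\to\infty$. In
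$s_i^2(L)$, the variance in the direction $p$ is discounted according to the
distance from $m_\mu$ to the supporting hyperplane of $\Theta_i$ with normal
$p$.

\begin{theorem}\label{m1}
Let $\{X_i\}_{i=1}^n\subset L^2(\Omega;\R^d)$ be independent. For all $L\geq0$
and $b>0$,
\begin{equation}\label{ineq}
n\,\E[\rho_\Theta^2(\bar X_n)]^{1/2}\leq
\sqrt{\ell\Big(b^2+\sum_{i=1}^ns_i^2(L)\Big)}
+\frac L2\sqrt{\ell^2+16\ell}+\sqrt{\sum_{i=1}^n\tau_i(b)},
\end{equation}
where $\ell=d\log\big(1+\frac1{db^2}\sum_{i=1}^n\sigma_i^2\big)$.
\end{theorem}

\begin{proof}
Fix $P\in\mathcal P$. Let $m_i$ and $\Sigma_i$ be the mean and covariance of
the conditional law $\mu_i$ in Proposition \ref{p1}. Set $Y_i=X_i-m_i$ and
\[
D_i=Y_i1_{\{|Y_i|\leq b\}}-E_P[Y_i1_{\{|Y_i|\leq b\}}|\F_{i-1}],\quad
U_k=\sum_{i\leq k}D_i,\quad U_k'=\sum_{i\leq k}(Y_i-D_i).
\]
Both $U$ and $U'$ are martingales, and
\begin{equation}\label{trunc}
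|D_i|\leq2b,\qquad G_i:=E_P[D_iD_i^T|\F_{i-1}]\leq\Sigma_i,\qquad
E_P[|U_k'|^2]\leq\sum_{i\leq k}\tau_i(b).
\end{equation}
Let $V_k=b^2I+\sum_{i\leq k}G_i$ and $Q_k=\langle V_k^{-1}U_k,U_k\rangle$. We
claim that
\begin{equation}\label{Q}
E_P[Q_n]\leq\ell,\qquad E_P[Q_n^2]\leq\ell^2+16\ell.
\end{equation}

Put $u_k=V_k^{-1/2}U_{k-1}$, $w_k=V_k^{-1/2}D_k$ and
$H_k=V_k^{-1/2}G_kV_k^{-1/2}$. Then $u_k$ and $H_k$ are $\F_{k-1}$-measurable,
$|w_k|\leq2$, and $w_k$ has conditional mean $0$ and conditional covariance
$H_k$. Since $I-H_k=V_k^{-1/2}V_{k-1}V_k^{-1/2}$, we have
\[
Q_k=|u_k+w_k|^2,\qquad
Q_{k-1}=\langle(I-H_k)^{-1}u_k,u_k\rangle\geq|u_k|^2+\langle H_ku_k,u_k\rangle.
\]
Moreover, by the inequality of arithmetic and geometric means,
\[
\sum_{k=1}^n\tr H_k\leq-\sum_{k=1}^n\log\det(I-H_k)=\log\det(V_n/b^2)\leq\ell.
\]
Summing the increments of $Q$, we get
\begin{equation}\label{pot}
Q_n+\sum_{k=1}^n\langle H_ku_k,u_k\rangle\leq\ell+\Delta,\qquad
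\Delta=2\sum_{k=1}^n\langle u_k,w_k\rangle+\sum_{k=1}^n(|w_k|^2-\tr H_k).
\end{equation}
The two sums in $\Delta$ are sums of bounded martingale differences, so
$E_P[\Delta]=0$. Thus $E_P[Q_n]\leq\ell$ and
$\sum_kE_P[\langle u_k,w_k\rangle^2]=\sum_kE_P[\langle H_ku_k,u_k\rangle]\leq\ell$.
Also $\sum_kE_P[|w_k|^4]\leq4\ell$. By orthogonality and Minkowski's
inequality, $E_P[\Delta^2]\leq16\ell$. As $0\leq Q_n\leq\ell+\Delta$ by
(\ref{pot}), the claim (\ref{Q}) follows.

Now let $|p|\leq1$, $y=\sum_ic_i(p,m_i)\geq0$ and $v=b^2+\sum_is_i^2(L)$.
Outside a null set which does not depend on $p$, (\ref{trunc}) and the
definition of $s_i^2(L)$ give $\langle V_np,p\rangle\leq v+2Ly$. Therefore
\begin{align*}
\langle p,S_n\rangle-\sum_{i=1}^ng_i(p)&=\langle p,U_n\rangle-y+\langle p,U_n'\rangle\\
&\leq\sqrt{Q_n(v+2Ly)}-y+|U_n'|
\leq\sqrt{vQ_n}+\frac L2Q_n+|U_n'|.
\end{align*}
By (\ref{dual}), the last expression bounds $n\rho_\Theta(\bar X_n)$. We apply
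Minkowski's inequality with (\ref{trunc}) and (\ref{Q}), and take the supremum
over $P$.
\end{proof}

\begin{remark}\label{r0}
As $b\to\infty$ with $n$ and $L$ fixed, $\ell\to0$ and
$b^2\ell\to\sum_i\sigma_i^2$. The right side of (\ref{ineq}) then tends to
$(\sum_i\sigma_i^2)^{1/2}$, which gives (\ref{LH}). The second quantity studied
in \cite{LH}, namely $\inf_{\xi\in L^2(\Omega;\Theta)}\E[|\bar X_n-\xi|^2]$,
equals $\E[\rho_\Theta^2(\bar X_n)]$, since the projection on $\Theta$ is
Lipschitz and can be used to define $\xi$. So our results cover it as well.
\end{remark}

From now on $\{X_i\}_{i=1}^\infty$ is i.i.d. We drop the index $i$ from
$\M_i$, $g_i$, $c_i$, $s_i$ and $\tau_i$, and write $\bar\sigma=\sigma_1$. Note
that $\Theta=\Theta_1$.

\begin{remark}\label{r1}
Suppose that $X_1$ is bounded and that
\begin{equation}\label{bern}
\langle\Sigma_\mu p,p\rangle\leq2Lc(p,m_\mu)\quad\text{for all }\mu\in\M,\ |p|\leq1.
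\end{equation}
This is an analogue of the Bernstein condition of \cite{BM}. Then $s(L)=0$, and
$\tau(b)=0$ for a fixed large $b$. So (\ref{ineq}) gives
\[
\limsup_{n\to\infty}\frac{n^2}{(\log n)^2}\E[\rho_\Theta^2(\bar X_n)]\leq\frac{L^2d^2}4.
\]

For $d\geq2$, the following example has $L=1$, and the corresponding lower
limit is at least $(d-1)^2/4$. It uses orthogonal increments, as in the lower
bounds of \cite{ABRT}. For a unit vector $e$, let $\mu_e$ be the law of $e+w$,
with $w$ uniform on the sphere of radius $\sqrt{d-1}$ in $e^\perp$. For the
sequence generated by these laws, $\Theta$ is the unit ball and
$\int xx^Td\mu=I$ for all $\mu\in\M$. Hence, for $|p|\leq1$,
\[
\langle\Sigma_\mu p,p\rangle=|p|^2-\langle p,m_\mu\rangle^2
\leq2(|p|-\langle p,m_\mu\rangle)=2c(p,m_\mu).
\]
Draw $\xi_k$ from $\mu_e$, where $e$ is the direction of
$\xi_1+\cdots+\xi_{k-1}$ (arbitrary for $k=1$). Then
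$r_k=|\xi_1+\cdots+\xi_k|$ is deterministic and $r_k^2=(r_{k-1}+1)^2+d-1$, that
is,
\[
r_k-r_{k-1}-1=\frac{d-1}{r_k+r_{k-1}+1}.
\]
This gives successively $r_k\geq k$, $r_k\sim k$ and
$r_n-n\sim\frac{d-1}2\log n$. By Proposition \ref{p1}(2) and truncation,
$n^2\E[\rho_\Theta^2(\bar X_n)]\geq(r_n-n)^2$.
\end{remark}

We now describe the limit of $\sqrt n\rho_\Theta(\bar X_n)$. For
$\theta\in\Theta$ and $z\in\R^d$, set
\[
N(\theta)=\{p\in\R^d:c(p,\theta)=0\},\qquad
h(\theta,z)=\max\{\langle p,z\rangle:p\in N(\theta),\ |p|\leq1\}.
\]
Thus $N(\theta)$ is the normal cone of $\Theta$ at $\theta$, and
$h(\theta,z)=|\Pi_{N(\theta)}z|$. Let $\pi$ be the orthogonal projection on
$(\Theta-\Theta)^\perp$, so that $\pi=0$ exactly when $\Theta$ has an interior
point. The range of $\pi$ lies in every $N(\theta)$, whence
$|\pi z|\leq h(\theta,z)\leq|z|$. Fix $\theta_0\in\Theta$ and $r_0>0$ such that
$\Theta$ contains the closed ball with center $\theta_0$ and radius $r_0$ in
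its affine hull. Then
\begin{equation}\label{inner}
c(p,\theta_0)\geq r_0|p-\pi p|\quad\text{for }p\in\R^d.
\end{equation}

Let $\Gamma$ be the convex hull of $\{(m_\mu,\Sigma_\mu):\mu\in\M\}$, which is
compact. A \emph{control} consists of a filtered probability space with
filtration $(\mathcal G_t)_{t\leq1}$, a $d$-dimensional
$(\mathcal G_t)$-Brownian motion $W$, and a progressively measurable process
$(\alpha_t,\beta_t)$ with values in $\Gamma$. For a control, write
\[
A_t=\int_0^t\alpha_s\,ds,\qquad M_t=\int_0^t\beta_s^{1/2}\,dW_s,\qquad
\eta=A_1\in\Theta,\qquad\zeta=M_1.
\]
Since $\tr\beta_t\leq\bar\sigma^2$, It\^o's formula gives
\begin{equation}\label{mom}
E[|M_t|^2]\leq\bar\sigma^2t,\qquad
E[|\zeta|^4]\leq6\bar\sigma^2\int_0^1E[|M_t|^2]\,dt\leq3\bar\sigma^4.
\end{equation}

\begin{theorem}\label{m2}
Let $\{X_i\}_{i=1}^\infty\subset L^2(\Omega;\R^d)$ be i.i.d., and let
$\varphi:[0,\infty)\to\R$ be continuous with at most quadratic growth. Then
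\begin{equation}\label{limit}
\lim_{n\to\infty}\E\big[\varphi\big(\sqrt n\rho_\Theta(\bar X_n)\big)\big]
=\max E\Big[\max_{|\pi\zeta|\leq r\leq h(\eta,\zeta)}\varphi(r)\Big],
\end{equation}
where the outer maximum is over all controls and is attained. In particular,
the limit $\Lambda$ in (\ref{Lam}) exists and equals
$\max E[h^2(\eta,\zeta)]$.
\end{theorem}

\begin{proof}
For $0\leq x\leq y$, let $\Phi(x,y)=\max_{x\leq r\leq y}\varphi(r)$. This is a
continuous function of at most quadratic growth. For $\lambda>0$, let
\[
h_\lambda(\theta,z)=\max_{|p|\leq1}\{\langle p,z\rangle-\lambda c(p,\theta)\}.
\]
Then $h_\lambda$ is continuous on $\Theta\times\R^d$ and
$h\leq h_\lambda\leq|z|$. A maximizer $p_\lambda$ satisfies
$\lambda c(p_\lambda,\theta)\leq|z|$, so its cluster points as
$\lambda\to\infty$ lie in $N(\theta)$. Hence $h_\lambda\downarrow h$.

\emph{Step 1: the upper bound.} For $P\in\mathcal P$, with the notation of the
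proof of Theorem \ref{m1}, set
\[
(A_t^n,C_t^n)=\int_0^t(m_{\lceil ns\rceil},\Sigma_{\lceil ns\rceil})\,ds,\qquad
M_t^n=\frac1{\sqrt n}\sum_{i\leq nt}Y_i,\qquad t\leq1.
\]
By (\ref{dual}), for $n\geq\lambda^2$,
\begin{equation}\label{sand}
|\pi M_1^n|\leq\sqrt n\rho_\Theta(\bar X_n)=h_{\sqrt n}(A_1^n,M_1^n)
\leq h_\lambda(A_1^n,M_1^n)\leq|M_1^n|.
\end{equation}
For $k\leq n$, (\ref{trunc}) and Burkholder's inequality give
$E_P[|U_k'|^2]\leq n\tau(b)$ and $E_P[|U_k|^4]\leq Cb^4n^2$, with $C$
independent of $P$, $n$ and $b$. Since $\tau(b)\to0$, the variables
$|M_t^n|^2$ are uniformly integrable, uniformly in $n$, $t$ and $P$.

Choose $P_n\in\mathcal P$ attaining
$\E[\varphi(\sqrt n\rho_\Theta(\bar X_n))]$ up to $1/n$. The processes
$(A^n,C^n)$ are uniformly Lipschitz. For stopping times $T\leq1$ and
$\delta,\varepsilon>0$,
\[
E_{P_n}[|M^n_{(T+\delta)\wedge1}-M_T^n|^2]\leq\bar\sigma^2\Big(\delta+\frac1n\Big),\qquad
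P_n\Big(\max_{i\leq n}|Y_i|>\varepsilon\sqrt n\Big)\leq
\frac{\tau(\varepsilon\sqrt n)}{\varepsilon^2}.
\]
By Aldous' criterion, the laws of $(A^n,C^n,M^n)$ under $P_n$ are tight in the
Skorokhod space, and their limit points have continuous paths. Take a
subsequence which realizes the upper limit of the expectations in (\ref{limit})
and along which these processes converge in law to some $(A,C,M)$.

The difference quotients of $(A^n,C^n)$ lie in $\Gamma$, and so do those of
$(A,C)$. Thus $(A_t,C_t)=\int_0^t(\alpha_s,\beta_s)\,ds$, where
$(\alpha_s,\beta_s)\in\Gamma$ is the left derivative when it exists and a fixed
point of $\Gamma$ otherwise. The process $M^n$ is a martingale, and
$M^n(M^n)^T-C^n$ differs from a martingale by at most $\bar\sigma^2/n$. By
uniform integrability, $M$ and $MM^T-C$ are martingales in the filtration of
$(A,C,M)$. Add an independent Brownian motion $W'$ and set
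\[
W_t=\int_0^t(\beta_s^{1/2})^\dagger dM_s+\int_0^t(I-\beta_s^\dagger\beta_s)\,dW_s',
\]
where $\dagger$ denotes the pseudoinverse. By L\'evy's theorem $W$ is a
Brownian motion, and $M=\int\beta^{1/2}dW$. We have obtained a control. By
(\ref{sand}) and uniform integrability,
\[
\limsup_{n\to\infty}\E[\varphi(\sqrt n\rho_\Theta(\bar X_n))]
\leq E[\Phi(|\pi\zeta|,h_\lambda(\eta,\zeta))].
\]
Letting $\lambda\to\infty$, we may replace $h_\lambda$ by $h$ by dominated
convergence.

It remains to show that every control satisfies
\begin{equation}\label{lower}
\liminf_{n\to\infty}\E[\varphi(\sqrt n\rho_\Theta(\bar X_n))]
\geq E[\Phi(|\pi\zeta|,h(\eta,\zeta))].
\end{equation}
By (\ref{mom}), (\ref{sand}) and the uniform integrability above, replacing
$\varphi$ by $\varphi(\cdot\wedge a)$ changes both sides arbitrarily little for
large $a$. After a further uniform approximation and a scaling, we may assume
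that $\varphi$ is bounded and $1$-Lipschitz.

\emph{Step 2: one block.} Let $\psi$ be bounded and $1$-Lipschitz on $\R^d$.
Applying Proposition \ref{p1}(2) to a classical i.i.d.\ sample from a law in
$\M$ with mean $\theta$, we get
\begin{equation}\label{steer}
\E[\psi(S_k)]\geq\psi(k\theta)-\bar\sigma\sqrt k\quad\text{for }\theta\in\Theta.
\end{equation}
Let $Z$ be a standard normal vector. For $(\alpha,\beta)\in\Gamma$, define
\[
\varepsilon_k(\alpha,\beta)=\frac1{\sqrt k}\sup_\psi
\big\{E[\psi(k\alpha+\sqrt k\beta^{1/2}Z)]-\E[\psi(S_k)]\big\},
\]
with the supremum over all such $\psi$. This function is lower semicontinuous,
and $0\leq\varepsilon_k\leq2\bar\sigma$ by (\ref{steer}).

We claim that $\varepsilon_k\to0$ pointwise. Write $(\alpha,\beta)$ as a finite
convex combination $\sum_la_l(m_{\nu_l},\Sigma_{\nu_l})$ with $\nu_l\in\M$. Take
classically independent $\xi_1,\ldots,\xi_k$, of which $ka_l+O(1)$ have law
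$\nu_l$. By the classical central limit theorem,
$(\sum_i\xi_i-k\alpha)/\sqrt k$ converges in law to $\beta^{1/2}Z$. The second
moments are bounded, so the convergence holds in the $1$-Wasserstein distance.
Proposition \ref{p1}(2) now gives the claim.

\emph{Step 3: proof of (\ref{lower}).} Since $h$ is discontinuous in $\theta$,
we need an approximation of the control which loses no normal vector at $\eta$.
We obtain it by averaging over blocks and delaying by one block. Fix $J\geq2$.
For $1\leq j<J$, let
\[
(\bar\alpha_j,\bar\beta_j)=J\int_{(j-1)/J}^{j/J}(\alpha_t,\beta_t)\,dt\in\Gamma,\qquad
Z_j=\sqrt J\,(W_{(j+1)/J}-W_{j/J}).
\]
If $p\in N(\eta)$, then $\int_0^1c(p,\alpha_t)\,dt=0$ with a nonnegative
integrand. Hence
\begin{equation}\label{incl}
N(\eta)\subset N(\bar\alpha_j)\quad\text{for }1\leq j<J.
\end{equation}
By Lebesgue's differentiation theorem, bounded convergence and It\^o's
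isometry, $\zeta_J:=J^{-1/2}\sum_{j<J}\bar\beta_j^{1/2}Z_j$ tends to $\zeta$ in
mean square as $J\to\infty$.

For $n\geq J$, let $k=\lfloor n/J\rfloor$, $k'=n-(J-1)k$ and
$f(x)=\varphi(\sqrt n\rho_\Theta(x/n))$. For $0\leq j<J$, set
\[
v_j(x)=\E[f(x+S_{n-jk})],\qquad
x_j=\sum_{i=1}^j(k\bar\alpha_i+\sqrt k\bar\beta_i^{1/2}Z_i).
\]
The functions $f$ and $v_j$ are bounded and $n^{-1/2}$-Lipschitz, and
$v_{j-1}(x)=\E[v_j(x+S_k)]$. The variables $x_{j-1}$, $\bar\alpha_j$,
$\bar\beta_j$ are $\mathcal G_{j/J}$-measurable, while $Z_j$ is independent of
$\mathcal G_{j/J}$. Therefore
\[
E[v_{j-1}(x_{j-1})]\geq E[v_j(x_j)]-E[\varepsilon_k(\bar\alpha_j,\bar\beta_j)].
\]
We sum over $1\leq j<J$ and apply (\ref{steer}) to the last $k'$ steps. By Step
2 and bounded convergence, as $n\to\infty$,
\begin{equation}\label{chain}
\E[f(S_n)]\geq E\Big[\max_{\theta\in\Theta}f(x_{J-1}+k'\theta)\Big]
-\frac{\bar\sigma}{\sqrt J}-o(1).
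\end{equation}

Put $z_n=\sqrt{kJ/n}\,\zeta_J$. By (\ref{dual}),
$f(x_{J-1}+k'\theta)=\varphi(R_n(\theta))$, where
\[
R_n(\theta)=\max_{|p|\leq1}\Big\{\langle p,z_n\rangle
-\frac k{\sqrt n}\sum_{j<J}c(p,\bar\alpha_j)-\frac{k'}{\sqrt n}c(p,\theta)\Big\}.
\]
By (\ref{incl}), $R_n(\eta)\geq h(\eta,z_n)$. By (\ref{inner}),
$R_n(\theta_0)\leq|\pi z_n|$ as soon as $k'r_0/\sqrt n\geq|z_n|$, which a.s.\
holds for all large $n$. Since $R_n$ is continuous and $\Theta$ is connected,
the range of $R_n$ then contains $[|\pi z_n|,h(\eta,z_n)]$. So the maximum in
(\ref{chain}) is eventually at least $\Phi(|\pi z_n|,h(\eta,z_n))$. As
$\varphi$ is bounded and $h(\eta,\cdot)$ is $1$-Lipschitz, Fatou's lemma gives
\[
\liminf_{n\to\infty}\E[f(S_n)]\geq
E[\Phi(|\pi\zeta_J|,h(\eta,\zeta_J))]-\frac{\bar\sigma}{\sqrt J}.
\]
Letting $J\to\infty$ proves (\ref{lower}).
\end{proof}

The next theorem compares $\Lambda$ with the normal variance
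\begin{equation}\label{sstar}
\sigma_*^2=\max\{\langle\Sigma_\mu p,p\rangle:\mu\in\M,\ p\in N(m_\mu),\ |p|=1\}
\leq\bar\sigma^2.
\end{equation}
Only laws with mean on the boundary of $\Theta$ enter this definition. We call
$\Theta$ \emph{smooth} if each $N(\theta)$ contains at most one unit vector.
Equivalently, $\Theta$ has nonempty interior and a unique supporting hyperplane
at each boundary point. For $d=1$, every nondegenerate interval is smooth.

\begin{theorem}\label{m3}
For i.i.d.\ sequences in $L^2(\Omega;\R^d)$, the following hold.
\begin{description}
\item[(1)] $\frac12\sigma_*^2\leq\Lambda\leq\frac{d(d+1)}2\sigma_*^2$. In
particular, $\E[\rho_\Theta^2(\bar X_n)]=o(1/n)$ if and only if $\sigma_*=0$.
\item[(2)] If $\Theta$ is smooth, then $\Lambda=\frac12\sigma_*^2$.
\item[(3)] For each $d\geq2$, there is such a sequence for which $\Theta$ is a
polytope, $\sigma_*\leq1$ and $\Lambda>\frac{(d-1)(d-2)}2$.
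\end{description}
\end{theorem}

\begin{proof}
(1) Let $(\mu,p)$ attain the maximum in (\ref{sstar}). The constant control
$(m_\mu,\Sigma_\mu)$ has $h(\eta,\zeta)\geq\langle p,\zeta\rangle^+$, which
gives the lower bound.

For the upper bound, we first attach a matrix to each normal cone, following
\cite{KW}. Let $j$ be the dimension of the linear span of $N(\theta)$, denoted
by $\dim N(\theta)$, and let
\[
K(\theta)=\operatorname{conv}\{pp^T:p\in N(\theta),\ |p|\leq1\}.
\]
If $j\geq1$, the strictly concave function $\log\det$, computed on this span,
has a unique maximizer $H(\theta)$ in $K(\theta)$. The first order condition,
which is necessary and sufficient, is $\langle H^{-1}p,p\rangle\leq j$ for all
$p\in N(\theta)$ with $|p|\leq1$. Thus $H(\theta)$ is the unique
$H\in K(\theta)$ such that
\begin{equation}\label{john}
pp^T\leq jH\quad\text{for all }p\in N(\theta),\ |p|\leq1.
\end{equation}
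If $j=0$, put $H(\theta)=0$. Note that $H(\theta)$ depends only on the cone
$N(\theta)$.

The set $\{(\theta,p):p\in N(\theta),|p|\leq1\}$ is compact. Hence
$\{(\theta,H):H\in K(\theta)\}$ is compact, by Carath\'eodory's theorem. For
each fixed $j$, the set $\{\theta:\dim N(\theta)\geq j\}$ and the set of
$(\theta,H)$ where (\ref{john}) fails are $\sigma$-compact. So $H(\cdot)$ has a
Borel graph, and is therefore Borel measurable (Theorem 14.12 in \cite{Ke}).

Fix a control. For $0<t\leq1$, let $\eta_t=A_t/t$ and
\begin{equation}\label{Nt}
N_t=N(\eta_t)=\Big\{p:\int_0^tc(p,\alpha_s)\,ds=0\Big\}.
\end{equation}
These cones decrease in $t$, and $N_t=\bigcap_{s<t}N_s$. If $p\in N_t$, then
$\langle p,A_s\rangle=sg(p)$ for all $s\leq t$. Differentiating, we get
$N_t\subset N(\alpha_t)$ for a.e.\ $t$. If $(\alpha,\beta)\in\Gamma$ is a convex
combination of pairs $(m_\mu,\Sigma_\mu)$ with positive weights, then
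$N(\alpha)\subset N(m_\mu)$ for each of these pairs. Consequently, for a.e.\
$t$,
\begin{equation}\label{nv}
\langle\beta_tp,p\rangle\leq\sigma_*^2|p|^2\quad\text{for all }p\in N_t.
\end{equation}

Next, suppose that $s<t$ and $\dim N_s=\dim N_t$. The linear form
$p\mapsto\langle p,\eta_s-\eta_t\rangle$ vanishes on $N_t$, hence on its span,
which contains $N_s$. So $c(p,\eta_t)=c(p,\eta_s)=0$ for $p\in N_s$, and
$N_s=N_t$. It follows that the sets $I_j=\{t\in(0,1]:\dim N_t=j\}$,
$0\leq j\leq d$, partition $(0,1]$ into possibly empty intervals of the form
$(a,a']$, on each of which $N_t$ is constant.

Let $\Delta_j$ be the increment of $M$ over $I_j$ and let $H_{(j)}$ be the value
of $H(\eta_t)$ on $I_j$, both taken as $0$ if $I_j$ is empty. Then
\[
\chi_j:=\int_0^11_{I_j}(t)H(\eta_t)^{1/2}\,dM_t=H_{(j)}^{1/2}\Delta_j,
\]
because the integrand is bounded and adapted, and its paths are
left-continuous step functions. Let $t_j$ be the expected length of $I_j$. By
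It\^o's isometry, (\ref{nv}) and $H(\eta_t)\in K(\eta_t)$, we have
$E[|\chi_j|^2]\leq\sigma_*^2t_j$. Since $N(\eta)\subset N_t$ for all $t$,
(\ref{john}) gives $\langle p,\Delta_j\rangle\leq\sqrt j\,|\chi_j|$ for
$p\in N(\eta)$ with $|p|\leq1$. As $\zeta=\sum_j\Delta_j$ and $\sum_jt_j=1$, we
conclude that
\[
E[h^2(\eta,\zeta)]^{1/2}\leq\sigma_*\sum_{j=1}^d\sqrt{jt_j}
\leq\sigma_*\sqrt{d(d+1)/2}.
\]

(2) Fix a control. Let $p_t$ be the unit vector of $N_t$, or $0$ if
$N_t=\{0\}$, and let $\chi=\int_0^1\langle p_t,dM_t\rangle$. If
$N_1\neq\{0\}$, then $p_t=p_1$ for all $t>0$. Hence $h(\eta,\zeta)\leq\chi^+$ in
all cases. By (\ref{nv}) and a time change, $\chi=B_T$ for a real Brownian
motion $B$ and a stopping time $T\leq\sigma_*^2$, possibly on an enlarged
space. Since $(B^+)^2$ is a submartingale, $E[(\chi^+)^2]\leq\sigma_*^2/2$.
Together with (1), this proves (2).

(3) Let $q=d-1$ and $0<\varepsilon<1$. By a $j$-disc we mean a closed ball of
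positive radius in a $j$-dimensional affine subspace of $\R^q$; a $0$-disc is a
point. Let $D$ be a $j$-disc with $j\geq1$, center $o$, radius $r$ and direction
space $E_D$. Choose a finite $\varepsilon/2$-net of the unit sphere of $E_D$.
Choose $\delta\in(0,1)$ so small that the caps
$\{x\in D:\langle x-o,e\rangle\geq(1-\delta)r\}$, for $e$ in the net, are
disjoint and have diameter at most $\varepsilon r/2$. The children of $D$ are
the $(j-1)$-discs
\[
D_e=\{x\in D:\langle x-o,e\rangle=(1-\delta)r\}.
\]
Starting from the $q$-disc $\{|x|\leq\varepsilon\}$, we obtain a finite tree
whose leaves are points.

Let $F_D\subset D$ be the convex hull of the leaves descending from $D$, and let
$F$ be the convex hull of all leaves. Since the caps are disjoint, $F_{D_e}$ is
a face of $F_D$. So each $F_D$ is a face of the polytope $F$, and we can choose
$\theta_D\in\R^d$ with $|\theta_D|<1$ such that
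$\langle(1,x),\theta_D\rangle\leq0$ for $x\in F$, with equality exactly on
$F_D$. For the polytope
\[
\Theta=\{\theta\in[-1,1]^d:\langle(1,x),\theta\rangle\leq0\text{ for all }x\in F\},
\]
we then have $N(\theta_D)=\{a(1,x):a\geq0,\ x\in F_D\}$.

For each $D$ which is not a leaf, let $\mu_D$ be the law of
$\theta_D+(-\langle o,\gamma\rangle,\gamma)/r$, with $\gamma$ standard normal in
$E_D$. Consider the sequence generated by these laws and the point masses at
the vertices of $\Theta$. Its mean set is $\Theta$. For a unit vector
$p=a(1,x)\in N(\theta_D)$, the variance of $\langle p,\cdot\rangle$ under
$\mu_D$ is $a^2|x-o|^2/r^2\leq1$. Every $\mu\in\M$ is a mixture of the finitely
many generating laws. If $p\in N(m_\mu)$, then $\langle p,\cdot\rangle$ has mean
$g(p)$ under every component of positive weight, so its variance under $\mu$ is
the average of its variances under these components. Hence $\sigma_*\leq1$.

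Split $[0,1]$ into consecutive intervals of lengths $t_q,\ldots,t_1>0$, and let
$D_q$ be the root. On the interval of length $t_j$, use the mean and covariance
of $\mu_{D_j}$ as the control. The increment of $M$ over this interval is
$\sqrt{t_j}(-\langle o,\gamma_j\rangle,\gamma_j)/r$, where $o,r$ belong to $D_j$
and $\gamma_j$ is conditionally standard normal in $E_{D_j}$. Then take
$D_{j-1}=(D_j)_e$, with $e$ within $\varepsilon/2$ of $\gamma_j/|\gamma_j|$.
Every $x\in D_{j-1}$ satisfies
$\langle x-o,\gamma_j\rangle/r\geq(1-\varepsilon)|\gamma_j|$. For the final leaf
$x$, the vector $(1,x)$ lies in every $N(\theta_{D_j})$, hence in $N(\eta)$.
Its length is at most $1+\varepsilon$, so
\[
h(\eta,\zeta)\geq\frac{1-\varepsilon}{1+\varepsilon}\sum_{j=1}^q\sqrt{t_j}\,|\gamma_j|.
\]
Let $a_j=E[|\gamma_j|]$, which depends only on $j$, and take
$t_j=a_j^2/\sum_ia_i^2$. Jensen's inequality gives
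$\Lambda\geq(\frac{1-\varepsilon}{1+\varepsilon})^2\sum_ja_j^2$. By the Gaussian
Poincar\'e inequality $a_j^2\geq j-1$, and $a_1>0$. So
$\sum_ja_j^2>q(q-1)/2$, and a small $\varepsilon$ gives the assertion.
\end{proof}

\begin{remark}\label{r2}
For the sequence generated by the normal laws with covariance $I$ and mean in
the unit ball, (2) gives $\Lambda=1/2$, while $\bar\sigma^2=d+1$.

Part (3) shows that $\Lambda$ cannot in general be found by localizing at a
fixed point of $\Theta$. Indeed, if a control has a deterministic $\eta$, then
(\ref{john}) and (\ref{nv}) give
$E[h^2(\eta,\zeta)]\leq d\,E[\langle H(\eta)\zeta,\zeta\rangle]\leq d\sigma_*^2$.
For the sequence in (3), this is less than $\Lambda$ when $d\geq5$.
\end{remark}

Our last theorem compares $\Lambda$ with the constant in (\ref{LH}). For a
nonempty convex compact set $\Theta\subset\R^d$, let $\kappa(\Theta)$ be the
smallest number such that $\Lambda\leq\kappa(\Theta)\bar\sigma^2$ for all
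i.i.d.\ sequences in $L^2$ with mean set $\Theta$.

\begin{theorem}\label{m4}
For i.i.d.\ sequences in $L^2(\Omega;\R^d)$, the following hold.
\begin{description}
\item[(1)] $\Lambda=\bar\sigma^2$ if and only if
$\E[|\pi(X_1-\theta_0)|^2]=\bar\sigma^2$.
\item[(2)] If $\Theta$ lies between two concentric closed $d$-dimensional balls
of radii $0<r\leq R$, then $\Lambda\leq(1-\frac{r^2}{6R^2})\bar\sigma^2$.
\item[(3)] $\frac12\leq\kappa(\Theta)\leq1$. Moreover, $\kappa(\Theta)=\frac12$
if and only if $\Theta$ is smooth, and $\kappa(\Theta)=1$ if and only if
$\Theta$ has empty interior.
\end{description}
\end{theorem}

\begin{proof}
Take a control attaining $\Lambda$. Let $\zeta'=\Pi_{N(\eta)}\zeta$ and
$\zeta''=\zeta-\zeta'$. Since $N(\eta)$ is a closed convex cone, these two
vectors are orthogonal, so
\begin{equation}\label{pyth}
\Lambda+E[|\zeta''|^2]=E[|\zeta|^2]\leq\bar\sigma^2.
\end{equation}
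Let $R_0=\max_{\theta\in\Theta}|\theta-\theta_0|$. By (\ref{Nt}),
$\zeta'\in N(\eta_t)$ for all $t>0$, so
$c(\zeta',\theta_0)=\langle\zeta',\eta_t-\theta_0\rangle$. Using (\ref{inner}),
$E[\zeta|\mathcal G_t]=M_t$ and (\ref{mom}), we get
\[
r_0E[|\zeta'-\pi\zeta'|]\leq E[\langle M_t,\eta_t-\theta_0\rangle]+R_0E[|\zeta''|]
\leq R_0\bar\sigma\sqrt t+R_0E[|\zeta''|].
\]
Letting $t\downarrow0$ gives
\begin{equation}\label{gap}
r_0E[|\zeta'-\pi\zeta'|]\leq R_0E[|\zeta''|].
\end{equation}

(1) Since $\pi m_\mu=\pi\theta_0$ for $\mu\in\M$, we have
\[
v:=\E[|\pi(X_1-\theta_0)|^2]=\max_{\mu\in\M}\tr(\pi\Sigma_\mu).
\]
Constant controls and $h(\theta,z)\geq|\pi z|$ give
$v\leq\Lambda\leq\bar\sigma^2$, which proves one direction. If
$\Lambda=\bar\sigma^2$, then $\zeta''=0$ by (\ref{pyth}) and $\zeta=\pi\zeta$ by
(\ref{gap}). Hence $\bar\sigma^2=E\int_0^1\tr(\pi\beta_t)\,dt\leq v$.

(2) Here $\pi=0$ and $\bar\sigma>0$. We take $\theta_0$ to be the common center
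and $r_0=r$, so that $R_0\leq R$. By H\"older's inequality and (\ref{mom}),
\[
\Lambda^3=E[|\zeta'|^2]^3\leq E[|\zeta'|]^2E[|\zeta'|^4]
\leq3\bar\sigma^4E[|\zeta'|]^2.
\]
With $x=\Lambda/\bar\sigma^2$, (\ref{pyth}) and (\ref{gap}) therefore give
$x+\frac{r^2}{3R^2}x^3\leq1$. If $x\leq5/6$, the assertion is clear. Otherwise
$x^3>1/2$, and it follows from the last inequality.

(3) Take $\theta_1\in\Theta$, unit vectors $p,p'\in N(\theta_1)$, possibly
equal, and $a>\operatorname{diam}\Theta$. Consider the sequence generated by
the point masses on $\Theta$ and the two normal laws with mean $\theta_1$ and
covariances $a^2pp^T$ and $a^2p'p'^T$. Its mean set is $\Theta$, and
$\bar\sigma^2=a^2$.

Use the control $\alpha_t=\theta_1$, $\beta_t=a^2p_tp_t^T$, where $p_t=p'$ if
$t>1/2$ and $\langle p,W_{1/2}\rangle<0$, and $p_t=p$ otherwise. The process
$B_t=\int_0^t\langle p_s,dW_s\rangle$ is a Brownian motion. Since
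$h(\eta,\zeta)\geq\langle p_1,\zeta\rangle^+$,
\[
\frac{\Lambda}{a^2}\geq
E\Big[\Big(\big(\max\{B_{1/2},\langle p,p'\rangle B_{1/2}\}+B_1-B_{1/2}\big)^+\Big)^2\Big].
\]
The right side equals $1/2$ if $p=p'$ and is strictly larger if $p\neq p'$.
Thus $\kappa(\Theta)\geq1/2$, with strict inequality when $\Theta$ is not
smooth. If $\Theta$ is smooth, Theorem \ref{m3}(2) gives
$\kappa(\Theta)\leq1/2$.

The bound $\kappa(\Theta)\leq1$ follows from (\ref{pyth}), and it is strict by
(2) when $\Theta$ has an interior point. If $\Theta$ has empty interior, choose
$p=p'$ with $\pi p=p$ in the above construction. Then $\Lambda=a^2$ by (1), and
so $\kappa(\Theta)=1$.
\end{proof}

\end{document}
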